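\documentclass[11pt,fleqn]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}

\title{Two-Player Fictitious Play Generically\\ Cannot Converge to a Mixed Threat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game tree can have a continuum of equilibria even when its payoffs are generic, because behavior off the equilibrium path is constrained only by inequalities. We ask which of these equilibria can be the limit of fictitious play when players observe one another's complete plans. For every finite tree with perfect recall, any number of players and generic payoffs, we show that a convergent trajectory departs from the limiting equilibrium path only finitely often. The same holds in every two-player zero-sum game with a unique equilibrium outcome. With two players, and with ties absent or broken by fixed priorities, the limit therefore has pure threats: it does not randomize off the path. For generic zero-sum payoffs this condition is exact, since every equilibrium with pure threats is such a limit. The resulting failure of convergence is typical. In a zero-sum game with two rounds of simultaneous moves, $n$ actions and independent uniform payoffs, no such trajectory converges, with probability $1-e^{-\Omega(n)}$. With one round, fictitious play converges almost surely.
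\end{abstract}

\section{Introduction}
In fictitious play (FP), proposed by \citet{brown}, each player repeatedly best responds to the average past play of the others. \citet{robinson} proved that in two-player zero-sum games these averages approach the set of Nash equilibria. The process applies to game trees through their normal form, and it can be computed directly on the tree \citep{heinrich}.

Much is known about how slowly the equilibrium set may be approached \citep{daskalakis,abernethy}. Less is known about whether any one equilibrium is approached. \citet{moon} recently showed that a zero-sum player's average cannot converge if her optimal strategies form a set of positive measure, are all fully mixed, and do not include her initial average. He asked for an exact description of the games and initializations in which convergence fails, and for an observable stopping criterion.

Among matrix games this failure is exceptional, since almost every zero-sum matrix has a unique equilibrium. Game trees are different. Generic payoffs give finitely many equilibrium outcomes \citep{kreps}, but the threats that support an outcome only have to deter deviations, so they usually vary over a continuum. Indeed, Moon's games are the normal forms of trees in which one player takes an outside option and the other must randomize to keep him there. This suggests asking which threats FP can learn in an arbitrary tree.

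Our main result is that, for generic payoffs and any number of players, a convergent FP trajectory deviates from the limiting path only finitely often (Theorem~\ref{thm:finite}). In two-player zero-sum games, uniqueness of the equilibrium outcome can replace genericity. The theorem allows all priors and all tie-breaking rules. It has three consequences for two-player trajectories that break ties consistently, for example by fixed priorities.
\begin{itemize}
\item Under either hypothesis, no equilibrium with a mixed threat is a limit (Theorem~\ref{thm:pure}).
\item For generic zero-sum payoffs, the possible limits are exactly the finitely many equilibria with pure threats. A trajectory converges if and only if it stops deviating. Otherwise it oscillates with an amplitude bounded below by a constant of the game (Theorem~\ref{thm:zero}). This answers Moon's first question for generic zero-sum trees and consistent tie-breaking.
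\item In a random zero-sum game with a fixed number $R\ge2$ of rounds, the probability that any such trajectory converges is exponentially small in the number of actions (Theorem~\ref{thm:random}).
\end{itemize}

The proof of Theorem~\ref{thm:finite} has two parts. First, if deviations never stop, their limiting proportions must justify the threats, while the threats must leave the deviators indifferent. This step adapts the counting argument of \citet{moon}. Second, these requirements have one more equation than they have unknowns, so they generically cannot be met. The dimension count is in the spirit of \citet{kreps} and \citet{govindan}. In zero-sum games, strict complementarity takes its place.

Other work on learning in trees concerns different processes. \citet{hendon} study two versions of FP that update beliefs at each information set, and show that under initial uncertainty their limits are sequential equilibria. In \citet{fk}, players observe only the path of play. We study Brown's process, in which complete plans are observed, as they are in algorithmic self-play. \citet{krishna} give a generic obstruction to cyclic convergence of continuous-time FP in non-zero-sum normal-form games, which concerns mixing on the path. \citet{leal} compares experimentally the equilibria returned by zero-sum solvers.

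Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:poker} shows the phenomenon in a small poker game. Section~\ref{sec:main} states the theorems, which are proved in Sections~\ref{sec:proof} and~\ref{sec:consequences}. Section~\ref{sec:discussion} examines the assumptions, revisits Moon's examples and gives a stopping criterion.

\textbf{Notation}. Distances are in the maximum norm, and $\one$ is the all-one vector. The limit set of a sequence is the set of its accumulation points. A null set is a set of Lebesgue measure zero, and \emph{generic} means outside a closed null set. We use the facts that projection does not raise the dimension of a semialgebraic set and that closure preserves it \citep[Section~2.8]{bcr}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Games in Sequence Form}
Fix a finite game tree with perfect recall, players $1,\dots,N$ and leaves $Z$. Chance moves have fixed positive probabilities, and $c(w)$ is their product along the path to a node $w$. The payoffs are $u=(u_i(z))\in\RR^{N\times Z}$. The game is zero-sum if $N=2$ and $u_2=-u_1$.

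Let $A(h)$ be the set of actions at an information set $h$. These sets are disjoint, and $h_a$ denotes the information set of action $a$. Let $\sigma_i(w)$ be Player~$i$'s last action on the path to $w$, or $\varnothing$ if there is none. If $h$ belongs to Player~$i$, then by perfect recall $\sigma_i$ is constant on $h$, and we call its value $\sigma(h)$. We write $a\succeq h$ if $a$ is an action of the same player taken at or after $h$.

We describe strategies in sequence form \citep{stengel}. A \emph{plan} $x_i$ gives nonnegative weights to Player~$i$'s actions, subject to
\[
x_i(\varnothing)=1,\qquad \sum_{a\in A(h)}x_i(a)=x_i(\sigma(h)).
\]
A \emph{pure} plan has weights in $\{0,1\}$ and \emph{uses} the actions of weight one. Plans are exactly the convex combinations of pure plans. For a profile $x$, we write $x(a)$ for the weight given to $a$ by its owner. A node $w$ is reached with probability
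\[
\pi_x(w)=c(w)\prod_i x_i(\sigma_i(w)).
\]
The \emph{outcome} of $x$ is the restriction of $\pi_x$ to $Z$, and Player~$i$'s payoff is $U_i(x)=\sum_z\pi_x(z)u_i(z)$.

The coefficient of $x_i(a)$ in $U_i(x)$ is
\begin{align}\label{eq:g}
g_x(a)=\sum_{z:\,\sigma_i(z)=a}c(z)u_i(z)\prod_{l\ne i}x_l(\sigma_l(z)).
\end{align}
For any vector $g$ indexed by actions, define by backward induction
\[
v(a)=g(a)+\sum_{h:\,\sigma(h)=a}v(h),\qquad v(h)=\max_{a\in A(h)}v(a).
\]
We call $a$ \emph{$g$-optimal} if $v(a)=v(h_a)$. This is a closed condition on the numbers $g(a')$ with $a'\succeq h_a$, and it is unaffected by multiplying them by a positive constant. Substituting the recursion for $g$ gives, for every plan and each of its owner's information sets $h$,
\begin{align}\label{eq:identity}
\sum_{a\succeq h}x(a)g(a)=x(\sigma(h))\,v(h)-\sum_{a\succeq h}x(a)\bigl(v(h_a)-v(a)\bigr).
\end{align}
In particular, a plan is a best response to $x$ if and only if all its actions of positive weight are $g_x$-optimal.

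\subsection{Fictitious Play (FP)}
Player~$i$ starts with a \emph{prior} $X_i(0)$, which is a plan multiplied by a weight $k_i\ge0$. The prior has \emph{full support} if all its entries are positive. At time $t$ she chooses a pure plan $p_i(t)$ that uses only $g_{X(t)}$-optimal actions, and
\[
X_i(t+1)=X_i(t)+p_i(t),\qquad \hat x_i(t)=\frac{X_i(t)}{k_i+t}.
\]
We write $X(t,a)$ for the count of action $a$. This is ordinary FP on the normal form, with equivalent strategies identified. A trajectory \emph{converges} if $\hat x(t)$ does. Convergence of the empirical mixed strategies would imply convergence in this sense.

A trajectory is \emph{consistent} if the action used at an information set, whenever one is used, depends only on the set of optimal actions there. This holds if each information set has a fixed priority order. It also holds if ties never occur, which is the usual case: given priors of full support, there are no ties for almost all payoffs, and for almost all zero-sum payoffs. To see this, note that the counts range over a countable set. For given counts, $v(a)$ equals one of finitely many nonzero linear forms in the payoffs that follow $a$. Two actions at one information set are followed by disjoint sets of leaves, so a tie confines $u$ to one of countably many hyperplanes.

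In a zero-sum game we write $U=U_1$ and let $\val$ be the value. The equilibria are the pairs of optimal plans. Put
\[
G(t)=\max_{p}U(p,X_2(t))-\min_{q}U(X_1(t),q),
\]
where $p$ and $q$ range over pure plans. By \citet[Lemma~4]{robinson}, for every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on the game and $\epsilon$, such that every trajectory satisfies
\begin{align}\label{eq:robinson}
G(t)\le G(0)+\epsilon t+C_\epsilon\qquad\text{for all }t\ge0.
\end{align}
Robinson normalizes the initial gap to zero, which is achieved by adding a constant to one player's initial scores. By \eqref{eq:robinson}, the limit set of every trajectory consists of equilibria.

\subsection{Deviations and Threats}
\begin{definition}
Let $x^*$ be an equilibrium. A node $w$ is \emph{on the path} if $\pi_{x^*}(w)>0$, and an information set is on the path if it contains such a node.
\begin{itemize}
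\item A \emph{deviation} is an action $a$ such that $h_a$ is on the path and $x^*(a)=0$.
\item A \emph{threat set} is an information set $h$ off the path with $x^*(\sigma(h))>0$. Its actions of positive weight are \emph{threats}.
\item The equilibrium has \emph{pure threats} if every threat set has exactly one threat. Otherwise it has a \emph{mixed threat}.
\end{itemize}
\end{definition}
Thus a threat set is one that its owner's plan allows and the other players avoid. An equilibrium with pure threats may still randomize on the path. A trajectory \emph{deviates} from $x^*$ at time $t$ if some $p_i(t)$ uses a deviation.

\section{An Unused Bet Can Prevent Convergence}\label{sec:poker}
We begin with a version of the clairvoyance game of \citet{chen} that has two bet sizes. Player~1 privately receives a strong or a weak hand, with equal probabilities. She may check, which pays her $1$ if strong and $0$ if weak, or bet $b\in\{1,2\}$. Player~2 sees the bet and folds or calls. A fold pays Player~1 the amount $1$. A call pays her $1+b$ if strong and $-b$ if weak. The game is zero-sum.

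If Player~2 calls bet $b$ with probability $q_b$, then Player~1 can obtain
\[
\tfrac12\max\{1,\,1+q_1,\,1+2q_2\}+\tfrac12\max\{0,\,1-2q_1,\,1-3q_2\}.
\]
This is minimized exactly when $q_2=1/3$ and $q_1\in[1/2,2/3]$. Player~1 has a unique optimal plan. She bets $2$ when strong, and when weak she bets $2$ with probability $2/3$ and otherwise checks. The small bet is never made, but the answer to it must be mixed. Folding too often invites a bluff, and calling too often invites a bet from the strong hand.

\begin{proposition}\label{prop:poker}
Start FP from priors of weight one that are uniform at every information set. Under any tie-breaking rule, the empirical frequency $q_1(t)$ of calling the small bet has lower limit $1/2$ and upper limit $2/3$.
\end{proposition}
\begin{proof}
Let $S(t)$ and $W(t)$ be the counts of the small bet with a strong and a weak hand. Player~2 calls it if $S<2W$ and folds if $S>2W$. Equality is impossible because $S-2W\in-1/3+\mathbb Z$. By \eqref{eq:robinson}, $q_2(t)\to1/3$ and all accumulation points of $q_1(t)$ lie in $[1/2,2/3]$. Hence $S-2W$ changes sign infinitely often, so both counts are unbounded. The strong hand makes the small bet only when $q_1\ge2q_2$, and the weak hand only when $q_1\le1/2$.
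\end{proof}

Here the two deviations become attractive at opposite ends of an interval. In a general tree, many deviations may be attractive at the same equilibrium, and they may lead to shared information sets and occur at different rates. We must show that they cannot hold the threats in place together.

\section{Which Equilibria Fictitious Play Can Converge To}\label{sec:main}
Lemma~\ref{lem:generic} below associates with the tree a closed null set $E\subset\RR^{N\times Z}$ of exceptional payoffs. Zero-sum payoffs form a null set themselves, so we treat them separately.

\begin{assumption}\label{as:main}
Either $u\notin E$, or the game is two-player zero-sum and all its equilibria have the same outcome.
\end{assumption}

\begin{theorem}\label{thm:finite}
Consider a game with any number of players that satisfies Assumption~\ref{as:main}. Every equilibrium $x^*$ has a neighborhood with the following property: for all priors and all tie-breaking rules, an FP trajectory that eventually stays in the neighborhood deviates from $x^*$ only finitely often.
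\end{theorem}

With two players, deviations are the only source of information about threats. When deviations stop, the choice of threats stops changing.

\begin{theorem}\label{thm:pure}
Consider a two-player game that satisfies Assumption~\ref{as:main}. The limit of every convergent consistent trajectory is an equilibrium with pure threats. If no such equilibrium exists, then there is $\delta>0$ such that the limit set of every consistent trajectory has diameter at least $\delta$.
\end{theorem}

For zero-sum games there is a converse. Call the threats of $x^*$ \emph{admissible} if they are all $g_y$-optimal for some profile $y$ of full support. When the equilibrium outcome is unique, all equilibria have the same deviations.

\begin{theorem}\label{thm:zero}
Consider two-player zero-sum payoffs on a fixed tree.
\begin{enumerate}
\item[(a)] If the equilibrium outcome is unique, there is $\delta>0$ such that every consistent trajectory satisfies one of two alternatives. Either it deviates finitely often and converges to an equilibrium with pure threats, or it deviates infinitely often and its limit set has diameter at least $\delta$.
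\item[(b)] For generic $u_1\in\RR^Z$, the equilibrium outcome is unique, and the limits of convergent consistent trajectories are exactly the equilibria with pure threats. There are finitely many of these, possibly none.
\item[(c)] For generic $u_1\in\RR^Z$, the limits in (b) that arise from priors of full support are exactly those with admissible threats. Each of them attracts a nonempty open set of priors, under every tie-breaking rule.
\end{enumerate}
\end{theorem}

Finally, we ask how often an equilibrium with pure threats exists. Let $\Gamma(n,R)$ be the following random zero-sum game. In each of $R$ rounds, both players simultaneously choose one of $n$ actions, and the choices are then revealed. The payoffs at the $n^{2R}$ leaves are independent and uniform on $[-1,1]$. For $R=1$ the equilibrium is almost surely unique, so FP converges.

\begin{theorem}\label{thm:random}
Let $n,R\ge2$. With probability at least $1-5n^{2R-1}e^{-n/8}$, no consistent FP trajectory of $\Gamma(n,R)$ converges, whatever its priors.
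\end{theorem}

For fixed priors of full support, such as uniform ones, ties almost surely never occur in $\Gamma(n,R)$. For those priors the same bound therefore holds under every tie-breaking rule.

\section{Proof of Theorem~\ref{thm:finite}}\label{sec:proof}
Throughout this section, $x^*$ is an equilibrium.

\subsection{Structure of the Game Off the Path}
We sort the actions into three kinds. A \emph{path action} has positive weight and is taken at an information set on the path. An action is \emph{deviant} if it is a deviation or follows a deviation of the same player. An \emph{entry set} is a threat set $h$ for which $\sigma(h)$ is $\varnothing$ or a path action, and $a$ is \emph{contingent} if $a\succeq h$ for an entry set $h$.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] Every action is of exactly one kind, and every contingent action has a unique entry set.
\item[(b)] If a node $w$ is off the path, the first action of weight zero leading to it is a deviation. Let $i(w)$ be its owner, so that $\sigma_{i(w)}(w)$ is deviant. If $\sigma_j(z)$ is contingent, then $z$ is off the path and $i(z)\ne j$.
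\item[(c)] The kinds, the entry sets and the weights of path actions depend only on the outcome of $x^*$. Deviant actions have weight zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $h$ is on the path, all earlier actions of its owner are path actions, as one sees from a node of $h$ on the path. Now follow a player's own actions up to and including $a$, and consider the first one that is not a path action. If there is none, $a$ is a path action. If its information set is on the path, it is a deviation. Otherwise its information set is an entry set. In both cases the player's later information sets are off the path, so no further deviation or entry set occurs.

(b) Chance probabilities are positive, so some action leading to $w$ has weight zero. The first such action is taken at a node on the path. If $\sigma_j(z)$ is contingent, the path to $z$ meets an entry set $h$ of Player~$j$. The first action of weight zero precedes $h$, and it is not Player~$j$'s because $x^*(\sigma(h))>0$.

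(c) The outcome determines $\pi_{x^*}$ at every node. It therefore determines $x^*(a)/x^*(\sigma(h_a))$ whenever $h_a$ is on the path. The claims follow by induction along each player's actions.
\end{proof}

The next definition describes a pattern of rare deviations that could continue forever without disturbing $x^*$. Let $d\ge0$ be a vector indexed by the deviant actions. For a contingent action $a$ of Player~$j$, put
\begin{align}\label{eq:gd}
g^d(a)=\sum_{z:\,\sigma_j(z)=a}c(z)\,u_j(z)\,d\bigl(\sigma_{i(z)}(z)\bigr)\prod_{l\ne j,\,i(z)}x_l^*(\sigma_l(z)).
\end{align}

\begin{definition}
A \emph{standing deviation} at $x^*$ is a nonzero vector $d\ge0$ such that
\begin{enumerate}
\item[(D1)] $\sum_{a\in A(h)}d(a)=d(\sigma(h))$ whenever $\sigma(h)$ is deviant;
\item[(D2)] every deviant action with $d(a)>0$ is $g_{x^*}$-optimal;
\item[(D3)] every contingent action with $x^*(a)>0$ is $g^d$-optimal.
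\end{enumerate}
\end{definition}

\subsection{Persistent Deviations Produce a Standing Deviation}
The following proposition needs no assumption on the payoffs. We find time windows that are long enough for every threat to be used, but short enough that the deviation counts barely change in relative terms.

\begin{proposition}\label{prop:window}
Suppose that for every $\eta>0$ some FP trajectory eventually stays within $\eta$ of $x^*$ and deviates infinitely often. Then $x^*$ has a standing deviation.
\end{proposition}
\begin{proof}
Fix a small $\eta>0$ and such a trajectory, and put $\beta=\sqrt\eta$. Let $D(t)$ be the sum of $X(t,a)$ over all deviations $a$. Then $D(t)\to\infty$ and $D(t)=O(t)$.

\medskip\noindent\textbf{Step 1 (choosing a window).}
Let $T_0=1$ and $T_{m+1}=\lceil(1+\beta)T_m\rceil$, so that $T_m=O((1+\beta)^m)$. We have
\begin{align}\label{eq:window}
D(T_{m+1})\le(1+2\beta)D(T_m)
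\end{align}
for infinitely many $m$, since otherwise $D(T_m)/T_m$ would be unbounded. Choose one such $m$ and write $T=T_m$ and $T'=T_{m+1}$. We take $m$ so large that $T'\le2T$, that $k_i\le\eta T$ for every $i$, and that $\hat x(t)$ is within $\eta$ of $x^*$ for all $t\ge T$.

If $\eta$ is small, an action that is not $g_{x^*}$-optimal is not optimal at any profile within $\eta$ of $x^*$. Its count is therefore bounded. We may thus also require that $D(T)>0$ and that $X(T,a)\le\eta D(T)$ for every such action.

\medskip\noindent\textbf{Step 2 (the deviation proportions).}
For deviant $a$, let $d^\eta(a)=X(T,a)/D(T)\in[0,1]$. A pure plan that uses $a$ also uses the deviation at or before $a$. Hence \eqref{eq:window} gives
\begin{align}\label{eq:stable}
0\le\frac{X(t,a)}{D(T)}-d^\eta(a)\le2\beta\qquad\text{for }T\le t\le T'.
\end{align}
Let $d$ be a limit of $d^\eta$ along a sequence $\eta\to0$. Its entries on the deviations sum to one. It satisfies (D1) because the counts do, and (D2) by Step~1.

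\medskip\noindent\textbf{Step 3 (every threat is used in the window).}
If $a$ belongs to Player~$j$ and $x^*(a)>0$, then
\[
X(T',a)-X(T,a)\ge(T'-T)x^*(a)-\eta(T+T'+2k_j)\ge T\bigl(\sqrt\eta\,x^*(a)-4\eta\bigr).
\]
This is positive for small $\eta$. So $a$ is $g_{\hat x(t)}$-optimal at some time $t\in[T,T')$.

\medskip\noindent\textbf{Step 4 (passing to the limit).}
Let $a$ be a contingent action of Player~$j$. By Lemma~\ref{lem:structure}(b),
\[
\frac{t}{D(T)}\,g_{\hat x(t)}(a)
=\sum_{z:\,\sigma_j(z)=a}c(z)u_j(z)\,\frac{t}{t+k_{i(z)}}\,\frac{X(t,\sigma_{i(z)}(z))}{D(T)}\prod_{l\ne j,\,i(z)}\hat x_l(t)(\sigma_l(z)).
\]
By \eqref{eq:stable}, the right side tends to $g^d(a)$ along our sequence $\eta\to0$, uniformly over $t\in[T,T']$. Optimality is closed and invariant under positive scaling, so Step~3 gives (D3).
\end{proof}

\subsection{Generic Games Have No Standing Deviation}
Each deviation in a standing deviation brings one indifference condition. It also brings one unknown, its frequency, but only the ratios of these frequencies matter. This leaves one condition too many.

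\begin{lemma}\label{lem:generic}
There is a closed null set $E\subset\RR^{N\times Z}$ such that, for $u\notin E$, no equilibrium has a standing deviation.
\end{lemma}
\begin{proof}
Let $d$ be a standing deviation at $x^*$.

\medskip\noindent\textbf{Step 1 (parameters).}
Define a behavior profile $b$ by
\[
b(a)=\frac{x^*(a)}{x^*(\sigma(h_a))}\ \text{ if }x^*(\sigma(h_a))>0,\qquad
b(a)=\frac{d(a)}{d(\sigma(h_a))}\ \text{ if }d(\sigma(h_a))>0,
\]
where the second case applies only to deviant $\sigma(h_a)$. At the remaining information sets $b$ is arbitrary. Put $\omega(a)=d(a)/x^*(\sigma(h_a))$ for deviations $a$, and $\omega(a)=0$ for other actions. By (D1), $\omega\ne0$. After rescaling $d$, we may assume that $\sum_a\omega(a)=1$.

For a node $w$ off the path, let
\begin{align}\label{eq:nu}
\nu(w)=c(w)\,d\bigl(\sigma_{i(w)}(w)\bigr)\prod_{l\ne i(w)}x^*_l(\sigma_l(w)).
\end{align}
Equivalently, $\nu(w)$ is the product of the chance probabilities and the $b$-probabilities leading to $w$, with the factor of the first deviation $a$ replaced by $\omega(a)$.

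Call $h$ \emph{active} if it is on the path or contains a node with $\nu(w)>0$. Let $\mu_h$ be $\pi_{x^*}$ conditioned on $h$ if $h$ is on the path, and $\nu$ conditioned on $h$ otherwise. Let $B(h)$ consist of the actions at $h$ with $b(a)>0$ or $\omega(a)>0$. For $a\in B(h)$, let $V(h,a)$ be the expected payoff of the owner of $h$ when a node is drawn from $\mu_h$, action $a$ is taken, and everyone then follows $b$. This play visits only active information sets.

\medskip\noindent\textbf{Step 2 (equations).}
We claim that $V(h,\cdot)$ is constant on $B(h)$ for every active $h$. Let $j$ own $h$. By \eqref{eq:nu}, either $h$ is on the path, or $\sigma(h)$ is deviant with $d(\sigma(h))>0$, or $h$ is a threat set.

In the first two cases, $\mu_h(w)$ is proportional to $c(w)\prod_{l\ne j}x_l^*(\sigma_l(w))$. Up to a positive factor depending only on $h$, the number $V(h,a)$ is thus the $g_{x^*}$-value of taking $a$ and continuing with $b$. Each action of Player~$j$ in this continuation has positive weight under $x^*$ or $d$. It is therefore $g_{x^*}$-optimal, by the equilibrium property or by (D2). By backward induction the value is $v(a)=v(h)$.

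In the third case, \eqref{eq:gd} and \eqref{eq:nu} show that $V(h,a)$ is proportional to the $g^d$-value of taking $a$ and continuing with $b$. The same argument applies, now by (D3).

\medskip\noindent\textbf{Step 3 (independence).}
Choosing a reference action in each $B(h)$, we obtain $\sum_{h\text{ active}}(|B(h)|-1)$ linear equations in $u$. They are linearly independent. To see this, choose a number $\gamma(a)$ for each action and add it to the owner's payoff at every leaf that follows $a$. Then $V(h,a)-V(h,a')$ changes by $\gamma(a)-\gamma(a')$, plus terms involving only later actions of the same player. Terms from her earlier actions cancel by perfect recall. Working backward through each player's information sets, we can give all the differences any prescribed values.

\medskip\noindent\textbf{Step 4 (dimension).}
Fix the active information sets, the supports of $b$ at them, and the support of $\omega$. There are finitely many choices. For each choice, the coefficients of the equations are rational functions of $\omega$ and of $b$ at the active sets. These parameters range over a product of open simplices. The supports of $b$ and $\omega$ are disjoint, so this product has dimension
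\[
m=\sum_{h\text{ active}}(|B(h)|-1)-1.
\]
Step~3 gives $m+1$ independent equations at every parameter value. The pairs of parameters and payoffs that solve them thus form a semialgebraic manifold of dimension $N|Z|-1$. The closure of its projection to $\RR^{N\times Z}$ is null. Let $E$ be the union of these finitely many closures.
\end{proof}

\subsection{A Unique Zero-Sum Outcome Excludes Standing Deviations}
We use strict complementarity \citep{bks}. It states that, in a zero-sum matrix game, a pure strategy that is a best response to every optimal strategy of the opponent has positive weight in some optimal strategy.

\begin{lemma}\label{lem:zero}
In a two-player zero-sum game with a unique equilibrium outcome, no equilibrium has a standing deviation.
\end{lemma}
\begin{proof}
Let $d$ be a standing deviation at $x^*$. Exchanging the players if necessary, we may assume that the set $F$ of Player~2's deviations with $d(a)>0$ is nonempty. For $a\in F$, let $\omega(a)=d(a)/x^*(\sigma(h_a))$ and define
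\[
y^a(a')=\begin{cases}
d(a')/\omega(a)&\text{if $a'$ is $a$ or follows $a$},\\
0&\text{for the other }a'\succeq h_a,\\
x_2^*(a')&\text{otherwise}.
\end{cases}
\]
This is a plan of Player~2 by (D1), and $U(x_1^*,y^a)=\val$ by (D2). The vector $\bar y=\sum_{a\in F}\omega(a)y^a$ agrees with $d$ on Player~2's deviant actions.

Let $x_1$ be any optimal plan of Player~1. By Lemma~\ref{lem:structure}(c), it differs from $x_1^*$ only on her set $K$ of contingent actions. Using bilinearity and Lemma~\ref{lem:structure}(b), we get
\[
\sum_{a\in F}\omega(a)\bigl(U(x_1,y^a)-\val\bigr)=U(x_1-x_1^*,\bar y)=\sum_{a'\in K}\bigl(x_1(a')-x_1^*(a')\bigr)g^d(a')\le0.
\]
The inequality follows from (D3) and \eqref{eq:identity}, applied at each entry set $h$ of Player~1, where $x_1(\sigma(h))=x_1^*(\sigma(h))$.

Every term on the left is nonnegative because $x_1$ is optimal, so every term is zero. Hence, for $a\in F$, the plan $y^a$ is a best response to all optimal plans of Player~1. The same holds for each pure plan in a convex decomposition of $y^a$, and one of these uses $a$. By strict complementarity, some optimal plan of Player~2 gives $a$ positive weight. This contradicts Lemma~\ref{lem:structure}(c).
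\end{proof}

Proposition~\ref{prop:window} and Lemmas~\ref{lem:generic} and~\ref{lem:zero} together prove Theorem~\ref{thm:finite}.

\section{Proofs of Theorems~\ref{thm:pure}--\ref{thm:random}}\label{sec:consequences}
In this section there are two players.

\subsection{Threats Freeze When Deviations Stop}
By \eqref{eq:g} and Lemma~\ref{lem:structure}(b), the score $g_{X(t)}(a)$ of a contingent action depends only on the opponent's counts of deviant actions. Suppose that nobody deviates during $[\tau,t)$. Then these scores are constant on $[\tau,t]$, and so are the sets of optimal contingent actions. A consistent trajectory therefore uses one fixed pure continuation from each entry set $h$. For $a\succeq h$ this gives
\begin{align}\label{eq:freeze}
X(t,a)-X(\tau,a)=\chi(a)\bigl(X(t,\sigma(h))-X(\tau,\sigma(h))\bigr),
\end{align}
where $\chi(a)\in\{0,1\}$ indicates whether that continuation uses $a$.

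\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $x$ be a profile that is not an equilibrium with pure threats. We show that $x$ has an open neighborhood in which no consistent trajectory eventually stays.

If $x$ is not an equilibrium, some action with $x(a)>0$ is not $g_x$-optimal. On a small neighborhood this action is never optimal and has weight above $x(a)/2$. Along a trajectory staying there its frequency would tend to zero, which is impossible.

If $x$ is an equilibrium with a mixed threat, take the neighborhood from Theorem~\ref{thm:finite}. Shrink it so that two threats at one information set have weights bounded away from zero. A trajectory staying there uses both infinitely often. It also has a last deviation, after which it can use only one of them, by \eqref{eq:freeze}.

This proves the first assertion. If no equilibrium has pure threats, these neighborhoods cover the compact set of profiles. Let $\delta$ be a Lebesgue number of the cover. A limit set of diameter below $\delta$ would lie in one neighborhood, and the trajectory would eventually stay there.
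\end{proof}

\subsection{The Limits of Zero-Sum Fictitious Play}
We need three generic properties, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:zsgeneric}
The following statements hold for generic zero-sum payoffs.
\begin{enumerate}
\item[(i)] The equilibrium outcome is unique.
\item[(ii)] At an equilibrium $x^*$ with pure threats, no deviation is $g_{x^*}$-optimal.
\item[(iii)] If its threats are also admissible, there is a profile $y$ of full support such that each threat is the only $g_y$-optimal action at its information set.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
\textbf{Step 1 (the two alternatives).}
Suppose a consistent trajectory deviates finitely often. By \eqref{eq:robinson} and Lemma~\ref{lem:structure}(c), the frequencies of path actions and deviant actions converge. By \eqref{eq:freeze}, so do those of contingent actions, and the limit has pure threats.

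Next, cover the equilibrium set by open neighborhoods from Theorem~\ref{thm:finite}, and let $\delta$ be a Lebesgue number. The limit set of a trajectory consists of equilibria. If its diameter is below $\delta$, the trajectory eventually stays in one of the neighborhoods, so it deviates finitely often. This proves (a).

\medskip\noindent\textbf{Step 2 (necessity).}
From now on, assume the conclusions of Lemma~\ref{lem:zsgeneric}. Every limit has pure threats by (a). Such an equilibrium is determined by the outcome and by finitely many choices of action, so there are finitely many. If the priors have full support, then so does $\hat x(\tau)$ at a time $\tau$ after the last deviation. The threats of the limit are used after $\tau$, when their scores are frozen. They are thus $g_{\hat x(\tau)}$-optimal, and hence admissible.

\medskip\noindent\textbf{Step 3 (sufficiency).}
Subtract a constant from the payoffs so that $\val=0$. Let $x^*$ be an equilibrium with pure threats, and take priors $X_j(0)=Mx_j^*+Y_j$ with $M$ large. For (b), let $Y=0$ and use priority orders that rank the threats of $x^*$ first. For (c), take $y$ from Lemma~\ref{lem:zsgeneric}(iii), let $Y$ range over a small open neighborhood of $y$ in the space of priors, and allow any tie-breaking. Since $x^*$ vanishes on deviant actions, the contingent scores depend only on $Y$ until someone deviates. In both cases the players use the threats of $x^*$ until then, and \eqref{eq:freeze} holds with $\tau=0$.

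The number $G(0)$ is bounded uniformly in $M$ and $Y$, and both terms $\max_pU(p,X_2(t))$ and $-\min_qU(X_1(t),q)$ are nonnegative. By \eqref{eq:robinson}, each empirical plan guarantees the value up to an error of at most
\[
\frac{G(t)}{M+t}\le\epsilon+\frac{G(0)+C_\epsilon}{M}\qquad\text{for all }t.
\]
By compactness, nearly optimal plans are close to optimal ones. So the frequencies of path actions are arbitrarily close to those of $x^*$, at all times, once $M$ is large. As long as nobody has deviated, deviant actions have frequency $O(1/M)$, and \eqref{eq:freeze} shows that the contingent frequencies are close to those of $x^*$ as well.

By Lemma~\ref{lem:zsgeneric}(ii), no deviation is optimal near $x^*$. By induction on $t$, nobody ever deviates when $M$ is large. As in Step~1, the trajectory converges, and its limit is $x^*$.
\end{proof}

\subsection{Random Games Rarely Have Pure Threats}
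\begin{proof}[Proof of Theorem~\ref{thm:random}]
The outcome is almost surely unique by Lemma~\ref{lem:zsgeneric}(i). By Theorem~\ref{thm:pure}, it suffices to bound the probability that some equilibrium has pure threats.

The last round consists of $n^{2R-2}$ matrices of size $n\times n$. Let $\mathcal E$ be the event that, in each of them,
\begin{itemize}
\item every column has average at least $-1/2$ and an entry above $1/2$, and
\item every row has average at most $1/2$ and an entry below $-1/2$.
\end{itemize}
By Hoeffding's inequality and a union bound, $\mathcal E$ fails with probability at most
\[
2n^{2R-1}\bigl(e^{-n/8}+(3/4)^n\bigr)\le4n^{2R-1}e^{-n/8}.
\]
On $\mathcal E$, uniform play in the last round shows that $|\val|\le1/2$.

Suppose that $\mathcal E$ holds and that $x^*$ is an equilibrium with pure threats. If Player~2 leaves a first-round action unused, then Player~1's behavior after that action is deterministic. By taking it, Player~2 can predict her last-round row and hold her payoff below $-1/2$. This contradicts the optimality of $x_1^*$. The same argument applies with the players exchanged, so both first-round strategies are fully mixed.

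These strategies are optimal in the $n\times n$ matrix $W$ of values of the subgames after round one. The entries of $W$ are independent. They are symmetrically distributed, because exchanging the players and negating the payoffs preserves the law of a subgame. They have no atoms by Fubini's theorem, because adding $r$ to all payoffs adds $r$ to the value. In particular, $W$ is almost surely invertible.

A fully mixed equilibrium $(p,q)$ of $W$ satisfies $W^\top p=\val\cdot\one$. The coordinates of $(W^\top)^{-1}\one$ must then all have the same strict sign. Negating a row of $W$ preserves its law and negates just the corresponding coordinate of this vector. This event therefore has probability at most $2^{1-n}\le n^{2R-1}e^{-n/8}$. Adding the two bounds completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Why the Assumptions Are Needed}
\textbf{Two players.} Theorem~\ref{thm:pure} fails with three players. Let Player~1 have a strictly dominant outside option, and let Players~2 and~3 play matching pennies if she enters. With priors of full support, they run FP in matching pennies and converge to mixed threats. This survives small payoff perturbations, since every nearby $2\times2$ game has the same best responses as a zero-sum game with a unique, fully mixed equilibrium.

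\textbf{Consistency.} If neither the opponent's prior nor any of his plans reaches an information set, all actions there are tied forever. An unrestricted tie-breaking rule can then produce any frequencies there.

\textbf{Assumption~\ref{as:main}.} Consider the simultaneous-move zero-sum game and priors
\[
\begin{pmatrix}1&-1&1\\-1&1&1\\0&0&2\end{pmatrix},\qquad X_1(0)=(\tfrac12,0,0),\qquad X_2(0)=(\tfrac12,0,1).
\]
Player~1's optimal strategies are those that weight the first two rows equally, and Player~2's is $(1/2,1/2,0)$. Let $r$ and $s$ be the first count minus the second count, for Players~1 and~2 respectively. Both lie in $1/2+\mathbb Z$, so there are no ties. Player~2 chooses column~1 or~2 according to the sign of $r$, and row~3 is played exactly when $|s|=1/2$.

If $s$ eventually had constant sign, $r$ would eventually be monotone and Player~2 would settle on one column, contrary to \eqref{eq:robinson}. So row~3 is played infinitely often. It is played at most twice in a row, since $r$ is constant meanwhile. Its frequency therefore tends to zero by Proposition~\ref{prop:stop}(b) below. This trajectory converges and yet deviates from its limit infinitely often.

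\subsection{Moon's Examples as Game Trees}
In the games of Moon's main theorem, after duplicate columns are removed, Player~2's unique optimal strategy is a constant column. Let that column end the game. After any other column, let Player~1 choose a row without seeing which column was played. This tree has a unique equilibrium outcome, and every equilibrium has a mixed threat. Theorem~\ref{thm:finite} recovers his conclusion that convergence is incompatible with infinitely many deviations. He also shows that his initial condition forces infinitely many deviations under every tie-breaking rule, which our theorems do not cover.

\citet{moon} leaves open the game
\[
\begin{pmatrix}1/8&1&0&0\\1/8&0&1&0\\0&0&0&1\end{pmatrix},
\]
in which some of his simulations appear to settle and others keep drifting. The optimal row strategies form the segment $p_3=1/9$, $p_1,p_2\ge1/9$, and the optimal column strategy is $(8/9,0,0,1/9)$. To write it as a tree, let Player~1 first choose between row~3 and the pair $\{1,2\}$, simultaneously with Player~2. If she chose the pair and he chose column~2 or~3, she then picks a row without learning which. The outcome is unique, and the threat must be mixed.

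By Theorem~\ref{thm:pure}, no consistent trajectory converges. By Theorem~\ref{thm:finite}, a trajectory with arbitrary tie-breaking can converge only if columns~2 and~3 are played finitely often. Their final counts must also be equal, since rows~1 and~2 both remain in use. On that event the two rows are tied forever, and uniformly random tie-breaking leads almost surely to the midpoint of the segment. This accounts for both observed behaviors, although it does not give their probabilities.

\subsection{Counting Switches Gives a Stopping Criterion}
Theorem~\ref{thm:random} shows that waiting for the empirical plans to settle often fails. \citet{moon} asks what a player who sees no payoffs can observe instead. In zero-sum games, it is enough for her to count her own changes of plan. Let $H(t)$ be the number of maximal blocks of equal consecutive plans among $p_1(0),\dots,p_1(t-1)$.

\begin{proposition}\label{prop:stop}
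Consider FP in any two-player zero-sum game whose payoffs lie in an interval of length $\Delta$.
\begin{enumerate}
\item[(a)] Every trajectory satisfies $G(t)\le G(0)+2\Delta H(t)$.
\item[(b)] If Player~1 has no ties, or breaks them by a fixed order on her pure plans, then $H(t)/t\to0$.
\end{enumerate}
\end{proposition}

Suppose there are no priors, and let Player~1 stop at the first $t\ge1$ with $H(t)\le\epsilon t/2$. Under the condition in (b), she stops in finite time. By (a), the duality gap $G(t)/t$ is then at most $\epsilon\Delta$. The rule uses neither the payoffs, nor the size of the game, nor the opponent's choices. It is known that infrequent switching bounds a player's own regret \citep{fl,mss}. The proposition adds that her switches also bound the opponent's regret, and that they must become infrequent. Its proof is in Appendix~\ref{app}.

\section{Conclusion}
In a generic game tree, FP can converge only by ceasing to leave the equilibrium path. With two players and consistent tie-breaking, this forces its threats to be pure. For generic zero-sum payoffs we obtained an exact list of the possible limits, and in large random games with two rounds that list is empty with high probability.

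Two questions remain. In general-sum games we have only a necessary condition, because the dynamics on the path may themselves fail to converge. In zero-sum games with several equilibrium outcomes, deviations can persist along a convergent trajectory, and we do not know which mixed threats they can sustain.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:zsgeneric}]
The exceptional sets are semialgebraic, so it suffices to show that they are null.

(i) This is known \citep[see][]{litan}, and we include a short proof. The value is a Lipschitz function of $u_1$, so it is differentiable almost everywhere. By \citet{mills}, its one-sided derivative in a direction $f\in\RR^Z$ is
\[
\max_{x_1}\min_{x_2}\sum_z\pi_x(z)f(z),
\]
where both plans range over optimal plans. If the outcome is not unique, choose a node $w$ of least depth for which $\pi_x(w)$ varies among equilibria. Its parent is a decision node whose probability is constant and positive. The equilibrium set is a product, so both players' weights at the parent are constant. Hence $\pi_x(w)$ depends only on the plan of the player who moves at the parent. Let $f$ be the indicator of the leaves at or after $w$. The right and left derivatives along $f$ are the maximum and minimum of $\pi_x(w)$, in some order. They differ, so the value is not differentiable at $u_1$.

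(ii) Fix the set $S$ of actions of positive weight, and a deviation $a$. Call $u_1$ bad if the outcome is unique and $a$ is optimal at an equilibrium with pure threats and support $S$. Consider the line of payoffs obtained by making the owner of $a$ pay a fine $r$ to the opponent at every leaf after $a$.

Suppose that $r<r'$ are both bad, with equilibria $x$ and $x'$. Raising the fine on the unused action $a$ keeps $x$ an equilibrium. By uniqueness at $r'$, the profiles $x$ and $x'$ have the same outcome. They also have the same pure threats, so $x=x'$. Since $h_a$ is on the path, the higher fine strictly lowers the payoff against $x$ of every pure plan using $a$. No such plan is then a best response at $r'$. But $a$ and its owner's earlier actions are optimal at $r'$, so some pure best response uses $a$. This contradiction shows that each line has at most one bad point. Fubini's theorem and a union over $S$ and $a$ give (ii).

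(iii) Fix a support $S$ with pure threats, and a player. Give her a bonus $r$, paid by the opponent, for each of her threats that is carried out. Suppose her threats are optimal against a plan of full support at bonus $r$. Against the same plan, they are uniquely optimal at every $r'>r$. Indeed, a threat earns a strictly positive extra bonus, its alternatives are followed by none of her threats, and earlier bonuses are common to all actions at the information set. So each line has at most one point at which weak optimality is attainable and strict optimality is not. Fubini's theorem applies again. The conditions for the two players involve different components of $y$, so they can be met together.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Write $p_t$ and $q_t$ for the pure plans chosen at time $t$, and put
\begin{align*}
\rho_t&=U(p_{t+1},X_2(t+1))-U(p_t,X_2(t+1)),\\
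\rho'_t&=U(X_1(t+1),q_t)-U(X_1(t+1),q_{t+1}).
\end{align*}
Both numbers are nonnegative. Player~1's best score increases by $U(p_t,q_t)+\rho_t$ in round $t$, and Player~2's least cost increases by $U(p_t,q_t)-\rho'_t$. Hence $G(t+1)-G(t)=\rho_t+\rho'_t$.

(a) Since $p_t$ and $q_t$ are best responses at time $t$,
\[
\rho_t\le U(p_{t+1},q_t)-U(p_t,q_t),\qquad \rho'_t\le U(p_t,q_t)-U(p_t,q_{t+1}).
\]
Sum over a block on which $p_t$ is constant. The first bound vanishes except in the last round of the block, and the second telescopes. Each block therefore contributes at most $2\Delta$.

(b) Suppose that $p_r=p_s$ with $r<s$, and that Player~1 switches at least once in between. Comparing her best scores at times $r$ and $s$ gives
\[
\sum_{t=r}^{s-1}\rho_t=\sum_{t=r}^{s-1}\bigl(U(p_r,q_t)-U(p_t,q_t)\bigr).
\]
This sum is positive. Otherwise every switch would occur at a tie and move up her fixed order, so she could not return to $p_r$. For $s-r\le L$, the right side takes only finitely many values. It is therefore at least some $\gamma_L>0$ that depends only on the game and $L$.

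Let $m$ be the number of her pure plans, and divide the blocks into consecutive groups of $m+1$. Each complete group contains a return of this kind. Before time $t$, at most $t/L$ groups last more than $L$ rounds, and each other complete group raises $G$ by at least $\gamma_L$. Thus
\[
H(t)\le(m+1)\Bigl(\frac tL+\frac{G(t)-G(0)}{\gamma_L}+1\Bigr).
\]
By \eqref{eq:robinson}, $\limsup_t H(t)/t\le(m+1)/L$, and $L$ is arbitrary.
\end{proof}

\end{document}
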